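# A Short Convergence Proof for the Regularized ADMM for Generalized Nash Equilibrium Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Börgens and Kanzow analyzed a regularized alternating direction method of multipliers (ADMM) for convex $N$-player games in Hilbert spaces with a shared linear constraint. They assume that a variational KKT point exists, that a partial strong monotonicity condition and a partial Lipschitz condition hold, and that the regularization parameters exceed explicit bounds. Their main theorem gives weak convergence to a variational KKT point and strong convergence of the first $N-1$ strategies. We give a short, elementary proof of the full theorem. It rests on one inequality for a single sweep of the method, which is used twice. At the iterates, it gives Fejér monotonicity. At a weak cluster point, it shows that the sweep does not move, so that this point is a solution. No theory of maximally monotone operators is needed. The proof also weakens the condition on the regularization parameters.

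## 1 Introduction

This note concerns games in which $N\ge 2$ players share a linear constraint. Given the strategies $x_{-\nu}$ of the others, player $\nu$ solves

$$
\min_{x_\nu\in\mathcal X_\nu}\ \theta_\nu(x_\nu,x_{-\nu})+\varphi_\nu(x_\nu)\quad\text{s.t.}\quad \sum_{i=1}^N A_ix_i=b. \tag{1}
$$

The set $\mathcal X_\nu$ lies in a real Hilbert space $\mathcal H_\nu$, the bounded linear operator $A_\nu$ maps $\mathcal H_\nu$ into a real Hilbert space $\mathcal K$, and $b\in\mathcal K$. Both cost terms are convex in $x_\nu$, and the first is differentiable in $x_\nu$. We write

$$
\mathcal H:=\prod_{\nu=1}^N\mathcal H_\nu,\qquad \mathcal X:=\prod_{\nu=1}^N\mathcal X_\nu,\qquad Ax:=\sum_{\nu=1}^N A_\nu x_\nu,\qquad \varphi(x):=\sum_{\nu=1}^N\varphi_\nu(x_\nu).
$$

Product spaces carry their usual scalar product $\langle\cdot\mid\cdot\rangle$ and norm $\|\cdot\|$.

Börgens and Kanzow [3] solve the generalized Nash equilibrium problem (GNEP) (1) by a regularized ADMM in which the players move one after another. Their main result, [3, Thm. 4.6], is the convergence theorem summarized in the abstract. Other splitting methods for GNEPs include their Jacobi-type method [2], the symmetric Gauss–Seidel method of Sun, Wang and Zhao [9] for monotone Lipschitz pseudo-gradients, and the finite-dimensional consensus ADMM of Jia, Schaller and Xu [5]. These are different iterations. The same is true of the warped proximal iterations of Bùi and Combettes [4], which assume maximal monotonicity and follow each step with a relaxed projection. We know of no earlier proof of the theorem other than that of Börgens and Kanzow.

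Their proof has two substantial parts. The first is a long estimate, with two auxiliary parameters, that yields Fejér monotonicity and strong convergence together. The second identifies the weak cluster points. It needs the maximal monotonicity of the KKT operator, which is imported from [2]. Such a statement is usually derived from the maximal monotonicity of subdifferentials and a sum theorem for maximally monotone operators, see, e.g., [9, Lem. 4.1].

Our purpose is to remove the need for maximal monotonicity and to reduce the estimate to a few lines. The main idea is to *run one sweep of the algorithm from a weak cluster point*. We state the basic estimate for an arbitrary starting point and an arbitrary point in the graph of the KKT operator, rather than only for an iterate and a solution. In this form it passes to weak limits, and it shows that the sweep fixes every weak cluster point. Strong convergence then takes one more line.

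Several ingredients are not new. The KKT operator, the weighted norm, the description of a sweep as a perturbed proximal step, and the use of strong monotonicity to absorb the perturbation all come from [3]. The proximal view of multiplier methods goes back to Rockafellar [8], and the argument for uniqueness of the weak cluster point is Opial's [7]. The restart is modeled on the elementary half of Minty's theorem [6]: a monotone operator whose resolvent is defined everywhere is maximal. Our observation is that the ADMM sweep, which requires only convex minimizations, can take the place of the resolvent.

Section 2 lists the textbook facts that we use, and Section 3 gives the KKT system and the assumptions. Section 4 contains the algorithm, the complete proof, and an example concerning the parameter bound. Section 5 has some concluding comments.

## 2 Preliminaries

We denote the convex subdifferential by $\partial$ and weak convergence by $\rightharpoonup$. The normal cone of a convex set $C$ is

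$$
N_C(x):=\{s : \langle s\mid y-x\rangle\le 0\ \text{ for all } y\in C\}
$$

if $x\in C$, and it is empty otherwise. Adding two of these inequalities shows that $N_C$ is monotone, that is, $\langle s-t\mid x-y\rangle\ge0$ for $s\in N_C(x)$ and $t\in N_C(y)$.

Only the following standard facts about real Hilbert spaces are used without proof, see [1, Chapters 2, 11 and 16].

**(F1)** Let $C$ be nonempty, closed and convex. Let $f$ be real-valued, convex and lower semicontinuous, and let $h$ be strongly convex and Fréchet differentiable, both on the whole space. Then $f+h$ has a unique minimizer $\bar x$ over $C$, and $0\in\partial f(\bar x)+\nabla h(\bar x)+N_C(\bar x)$.

**(F2)** A bounded sequence has a weak cluster point, i.e., a weak limit of a subsequence. If it has only one, it converges weakly. Moreover, $p^k\to p$ and $q^k\rightharpoonup q$ imply $\langle p^k\mid q^k\rangle\to\langle p\mid q\rangle$.

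## 3 Generalized Nash Equilibrium Problems

### 3.1 Reformulation as an Inclusion

Let $\nabla_\nu$ be the gradient with respect to $x_\nu$, and let $F(x):=(\nabla_1\theta_1(x),\dots,\nabla_N\theta_N(x))$ be the pseudo-gradient. For $w=(x,\mu)\in\mathcal H\times\mathcal K$, put

$$
\begin{aligned}
T_\nu(w)&:=\partial\varphi_\nu(x_\nu)+\nabla_\nu\theta_\nu(x)+A_\nu^*\mu+N_{\mathcal X_\nu}(x_\nu),\\
T(w)&:=T_1(w)\times\dots\times T_N(w)\times\{b-Ax\}.
\end{aligned}
$$

As in [3], a *variational KKT point* of (1) is a point $w$ with $0\in T(w)$.

### 3.2 Assumptions

**Assumption 3.1.**

**(U)** Each $\mathcal X_\nu$ is nonempty, closed and convex. Each $\varphi_\nu:\mathcal H_\nu\to\mathbb R$ is convex and lower semicontinuous. Each $\theta_\nu:\mathcal H\to\mathbb R$ is convex and Fréchet differentiable in $x_\nu$ when $x_{-\nu}$ is fixed.

**(S)** For some $\rho>0$ and all $x,y\in\mathcal H$, $g\in\partial\varphi(x)$, $g'\in\partial\varphi(y)$,

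$$
\langle g+F(x)-g'-F(y)\mid x-y\rangle\ \ge\ \rho\sum_{\nu<N}\|x_\nu-y_\nu\|^2 .
$$

**(L)** For each $\nu<N$, there is an $L_\nu\ge0$ such that

$$
\|\nabla_\nu\theta_\nu(x)-\nabla_\nu\theta_\nu(y)\|\le L_\nu\|x-y\|
$$

whenever $x,y\in\mathcal H$ agree in their first $\nu$ blocks.

This is [3, Assumption 3.8] without the joint continuity of the derivatives, which we do not need.

Let $\Pi(x,\mu):=(x_1,\dots,x_{N-1},0,0)$ be the orthogonal projection onto the first $N-1$ blocks. Then

$$
\langle v-u\mid w-z\rangle\ \ge\ \rho\,\|\Pi(w-z)\|^2\qquad\text{for all } v\in T(w),\ u\in T(z). \tag{2}
$$

To see this, write $w=(x,\mu)$ and $z=(y,\lambda)$. The terms from $\partial\varphi+F$ are bounded below by (S), and the normal cones contribute a nonnegative amount. The remaining terms are $\langle A^*(\mu-\lambda)\mid x-y\rangle-\langle A(x-y)\mid\mu-\lambda\rangle=0$.

## 4 ADMM with Fixed Regularization

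Assumption 3.1 is in force throughout this section.

### 4.1 Statement of the Algorithm

Fix $\beta>0$ and $\gamma_1,\dots,\gamma_N>0$. The *sweep* from an arbitrary point $w=(x,\mu)\in\mathcal H\times\mathcal K$ produces $w^+=(x^+,\mu^+)$ as follows. For $\nu=1,\dots,N$ in turn, let

$$
\begin{aligned}
x_\nu^+:=\operatorname*{arg\,min}_{\xi\in\mathcal X_\nu}\Big\{&\varphi_\nu(\xi)+\theta_\nu(x_1^+,\dots,x_{\nu-1}^+,\xi,x_{\nu+1},\dots,x_N)+\langle\mu\mid A_\nu\xi\rangle\\
&+\frac{\gamma_\nu}{2}\|\xi-x_\nu\|^2+\frac\beta2\Big\|\sum_{i<\nu}A_ix_i^++A_\nu\xi+\sum_{i>\nu}A_ix_i-b\Big\|^2\Big\},
\end{aligned}\tag{3a}
$$

and then let

$$
\mu^+:=\mu+\beta(Ax^+-b). \tag{3b}
$$

By (F1), the sweep is well defined at every $w$. Repeating it gives [3, Algorithm 4.1], which we state without a stopping test.

**Algorithm 4.1.** (*Regularized ADMM of Börgens and Kanzow*)

(S.0) Pick $w^0=(x^0,\mu^0)\in\mathcal X\times\mathcal K$.

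(S.1) For $k=0,1,2,\dots$, let $w^{k+1}=(x^{k+1},\mu^{k+1}):=(w^k)^+$.

### 4.2 Convergence

Put $Q(x,\mu):=(\gamma_1x_1,\dots,\gamma_Nx_N,\mu/\beta)$ and $\|w\|_Q^2:=\langle Qw\mid w\rangle$. The norm $\|\cdot\|_Q$ is equivalent to $\|\cdot\|$ because the weights are positive. We also set

$$
\ell_\nu:=L_\nu+\beta\Big(\sum_{i>\nu}\|A_\nu^*A_i\|^2\Big)^{1/2}\quad(\nu<N),\qquad
\sigma:=\max_{1\le i\le N}\ \frac{1}{2\rho\gamma_i}\sum_{\nu<i}\ell_\nu^2 .
$$

One lemma contains all that we need to know about a sweep.

**Lemma 4.2.** *Let $w\in\mathcal H\times\mathcal K$ be arbitrary, and let $d:=w^+-w$.*

*(a) There is a vector $e=\Pi e$ with $e-Qd\in T(w^+)$ and $\|e\|^2\le2\rho\sigma\|d\|_Q^2$.*

*(b) Whenever $u\in T(z)$, we have*

$$
2\,\langle Qd+u\mid w^+-z\rangle\ \le\ \sigma\|d\|_Q^2. \tag{4}
$$

*Proof.* (a) Write $d_\nu=x_\nu^+-x_\nu$ and $\hat x^\nu:=(x_1^+,\dots,x_\nu^+,x_{\nu+1},\dots,x_N)$. By (F1), the minimizer in (3a) satisfies

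$$
0\in\partial\varphi_\nu(x_\nu^+)+\nabla_\nu\theta_\nu(\hat x^\nu)+A_\nu^*\big(\mu+\beta(A\hat x^\nu-b)\big)+\gamma_\nu d_\nu+N_{\mathcal X_\nu}(x_\nu^+).
$$

Since $\mu+\beta(A\hat x^\nu-b)=\mu^+-\beta\sum_{i>\nu}A_id_i$, this says that $e_\nu-\gamma_\nu d_\nu\in T_\nu(w^+)$, where

$$
e_\nu:=\nabla_\nu\theta_\nu(x^+)-\nabla_\nu\theta_\nu(\hat x^\nu)+\beta\sum_{i>\nu}A_\nu^*A_id_i .
$$

Here $e_N=0$, and (3b) reads $-(\mu^+-\mu)/\beta=b-Ax^+$. Hence $e:=(e_1,\dots,e_{N-1},0,0)$ satisfies $e-Qd\in T(w^+)$. By (L) and the Cauchy–Schwarz inequality, $\|e_\nu\|\le\ell_\nu\big(\sum_{i>\nu}\|d_i\|^2\big)^{1/2}$ for $\nu<N$. Therefore

$$
\|e\|^2\le\sum_{i=1}^N\Big(\sum_{\nu<i}\ell_\nu^2\Big)\|d_i\|^2\le2\rho\sigma\|d\|_Q^2 .
$$

(b) Let $t:=\|\Pi(w^+-z)\|$. Applying (2) to $e-Qd\in T(w^+)$ and $u\in T(z)$, and using $e=\Pi e$, we get

$$
\langle Qd+u\mid w^+-z\rangle\le\langle e\mid w^+-z\rangle-\rho t^2\le\|e\|\,t-\rho t^2\le\frac{\|e\|^2}{4\rho}\le\frac\sigma2\|d\|_Q^2. \qquad\square
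$$

We can now state the convergence theorem.

**Theorem 4.3.** *Let Assumption 3.1 hold, and let (1) have a variational KKT point. Let $\beta>0$, $\gamma_1>0$, and*

$$
\gamma_\nu>\frac1{2\rho}\sum_{i<\nu}\ell_i^2\qquad(\nu=2,\dots,N). \tag{5}
$$

*Then the sequence $(w^k)$ of Algorithm 4.1 converges weakly to a variational KKT point $(\bar x,\bar\mu)$, and $x_\nu^k\to\bar x_\nu$ strongly for $\nu=1,\dots,N-1$.*

This statement contains [3, Thm. 4.6]. There, the same conclusion is drawn from $\gamma_1>0$ and

$$
\gamma_\nu>\frac1\rho\sum_{i<\nu}\big(L_i^2+N\beta^2C_i\big)\quad(\nu=2,\dots,N),\qquad C_i:=\max_{j>i}\|A_i^*A_j\|^2. \tag{6}
$$

Since $\frac12\ell_i^2\le L_i^2+(N-i)\beta^2C_i$, condition (6) implies (5).

*Proof of Theorem 4.3.* Condition (5) means that $\sigma<1$. Put $d^k:=w^{k+1}-w^k$.

*Part 1: Fejér monotonicity.* Let $z$ be any zero of $T$. Inequality (4) with $w=w^k$ and $u=0$ gives

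$$
\|w^k-z\|_Q^2-\|w^{k+1}-z\|_Q^2=\|d^k\|_Q^2-2\langle Qd^k\mid w^{k+1}-z\rangle\ \ge\ (1-\sigma)\|d^k\|_Q^2 .
$$

Thus $\|w^k-z\|_Q$ is nonincreasing and has a limit. Since a zero exists, $(w^k)$ is bounded and $d^k\to0$. Lemma 4.2(a) now provides vectors

$$
v^k\in T(w^k)\quad(k\ge1)\qquad\text{with}\qquad v^k\to0 .
$$

*Part 2: Weak cluster points are solutions.* Let $w^{k_j}\rightharpoonup\bar w$. Run one sweep from $\bar w$, and put $\bar d:=\bar w^+-\bar w$. Inequality (4), this time with $w=\bar w$, $z=w^{k_j}$ and $u=v^{k_j}$, reads

$$
2\,\langle Q\bar d+v^{k_j}\mid\bar w^+-w^{k_j}\rangle\ \le\ \sigma\|\bar d\|_Q^2 .
$$

The first factor converges strongly to $Q\bar d$, and the second converges weakly to $\bar d$. Hence $2\|\bar d\|_Q^2\le\sigma\|\bar d\|_Q^2$, which forces $\bar d=0$. Lemma 4.2(a) at $\bar w$ then gives $e=0$ and $0\in T(\bar w)$.

*Part 3: Weak convergence.* Let $z$ and $z'$ be weak cluster points. By Parts 1 and 2, the sequence

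$$
\|w^k-z\|_Q^2-\|w^k-z'\|_Q^2=2\langle w^k\mid Q(z'-z)\rangle+\|z\|_Q^2-\|z'\|_Q^2
$$

converges. Its limit equals $-\|z-z'\|_Q^2$ along a subsequence tending weakly to $z$, and $\|z-z'\|_Q^2$ along one tending weakly to $z'$. Thus $z=z'$. By (F2), $(w^k)$ converges weakly to a zero $\bar w=(\bar x,\bar\mu)$ of $T$.

*Part 4: Strong convergence.* By (2), $\ \rho\|\Pi(w^k-\bar w)\|^2\le\langle v^k\mid w^k-\bar w\rangle\to0$. $\square$

### 4.3 Size of the Regularization Parameters

For the game in [3, Section 4.3], where $\rho=1$, $L_1=10$ and $A_1^*A_2=0$, condition (6) requires $\gamma_2>100$, while (5) requires $\gamma_2>50$. A variant of that game shows that the factor $\frac12$ in (5) cannot be replaced by a smaller constant.

Let $N=2$, $\mathcal X_\nu=\mathcal H_\nu=\mathcal K=\mathbb R$, $\varphi=0$, $A=0$ and $b=0$. For $\rho,L>0$, put

$$
\theta_1(x):=\frac\rho2x_1^2-Lx_1x_2,\qquad\theta_2(x):=Lx_1x_2 .
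$$

Assumption 3.1 holds with this $\rho$ and with $\ell_1=L_1=L$, and the origin is a variational KKT point. The sweep leaves $\mu$ unchanged and satisfies

$$
(\rho+\gamma_1)x_1^+=\gamma_1x_1+Lx_2,\qquad\gamma_2x_2^+=\gamma_2x_2-Lx_1^+ .
$$

Given $0<\gamma_2<L^2/(2\rho)$, define $\gamma_1>0$ by $2\gamma_2(\rho+2\gamma_1)=L^2$, and start at $x^0:=(2\gamma_2,-L)$. Substitution gives $x^1=-x^0$. By linearity, $x^k=(-1)^kx^0$, so the iterates do not converge.

This example concerns only the constant in front of the sum. We do not claim that (5) is necessary for a given game, or that its dependence on $\beta$ is optimal.

## 5 Final Remarks

The proof uses monotonicity only through (2). It therefore needs the sum $\partial\varphi+F$ to be monotone, but not $F$ itself. These conditions differ: the scalar two-player game with $\theta_1=\theta_2=x_1x_2$ and $\varphi_\nu=x_\nu^2$ satisfies (S) with $\rho=1$, although $F(x)=(x_2,x_1)$ is not monotone. The maximal monotonicity result [3, Prop. 3.7] is stated for monotone $F$, so an additional argument is needed to apply it to such games. Part 2 above covers them directly.

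We have treated fixed regularization parameters, as in the main theorem of [3]. The adaptive variant in [3, Section 5], whose analysis builds on that theorem, is not revisited here.
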